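\documentclass[reprint,amsmath,amssymb,aps,prx]{revtex4-2}
\usepackage{amsthm,dsfont,physics}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\id}{\mathds{1}}
\newcommand{\ws}{\omega_{\rm sep}}
\newcommand{\PX}{\mathsf{X}}
\newcommand{\PY}{\mathsf{Y}}
\newcommand{\PZ}{\mathsf{Z}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{Recycling the tester's entanglement:\\ certification thresholds for history-dependent LOCC sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Martingale methods certify the average value of an entanglement witness even when each prepared state depends on all earlier outcomes. We ask whether such a certificate shows that the source can create entanglement. We consider sources made of two stations that have quantum memories, learn the test outcomes, and are restricted to local operations and classical communication (LOCC). If the test is a joint measurement, such a source can collect the entanglement swapped into its memories and emit it later. We show that this defeats every pure-state fidelity witness, at every fixed testing probability, as soon as one effect of the test is distillable. For entangled rank-one tests applied in every round, we give a variational formula for the exact threshold that replaces the separable bound, with an exponential strong converse for memories of any size. For the two-qubit Bell measurement and the observable $\PX\PX+\PZ\PZ$, this threshold is $4\sqrt{Q(1-Q)}\approx1.2517$ instead of $1$, where $Q$ has binary entropy $1/2$. For spot checking with probability $p$ and global Clifford shadows, the threshold for the fidelity with $n$ Bell pairs is $p/(1+p)+\mathcal O(1/n)$ instead of $2^{-n}$. The separable bound remains valid if all effects are separable or if the test records are withheld from the source.
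\end{abstract}

\maketitle

\section{Introduction}

The violation of an entanglement witness is usually given two readings \cite{guhne}. One concerns states: the systems that reached the detector were entangled. The other concerns hardware: the device that prepared them can entangle its two halves. The second reading is the relevant one when a link between two network nodes or two processor modules is being validated. For a device that prepares independent copies of one state and receives nothing from the tester, the two readings agree.

Here we ask whether they still agree in the framework of Navarro and Zambrano \cite{navarro}. In that framework, the state $\rho_t$ of round $t$ is an arbitrary function of the earlier history, measurement outcomes included. A trusted but otherwise arbitrary positive operator-valued measure (POVM) is applied either to every round or to a random sample of rounds, and the data bound the average of $\tr(W\rho_t)$. This establishes the first reading. To examine the second, we study the largest certified value that a device with no entangling capability can reach.

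A short example shows that this value can exceed the separable bound. Let the test be a two-qubit Bell measurement, performed in every round, and let the source consist of two stations linked only by a classical channel. In odd rounds, each station prepares a Bell pair locally, emits one qubit and stores the other. The test entangles the two stored qubits by entanglement swapping \cite{zukowski}. In even rounds, the stations use the announced outcome to rotate these qubits to $\ket{\Phi}=(\ket{00}+\ket{11})/\sqrt2$ and emit them. The average fidelity with $\Phi$ is $\frac12(\frac14+1)=\frac58$, above the separable bound $\frac12$. The certificate is correct about the states, but all the entanglement came from the tester.

Earlier analyses of memory effects do not cover this situation. Memory does not help local models asymptotically in a standard Bell test \cite{barrett}, although it can in networks \cite{weilenmann}. Dirkse \emph{et al.}\ certify the entangling capability of a source with arbitrary memory, using local measurements \cite{dirkse}. Locality is likewise what keeps the conditional states separable in a recent treatment of shadows from untrusted devices \cite{untrusted}. In hypothesis testing with restricted measurements, this preservation property is an explicit assumption \cite{piani,bhlp}. References~\cite{navarro,zambrano} allow joint measurements, and their guarantees concern the emitted states. That joint measurements generate entanglement is well known \cite{bandyopadhyay}. To our knowledge, the witness values that a source can sustain by reusing this entanglement have not been determined, and no bound replacing the separable one was available.

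We first show that the effect is general. For rank-one tests, and for all two-qubit tests, a pure-state fidelity witness keeps its separable bound if and only if every effect is separable (Theorem~\ref{thm:dichotomy}). For entangled rank-one tests applied in every round, we find the exact threshold as an optimization over a single round (Theorem~\ref{thm:exact}). We evaluate it for the Bell measurement and all observables $a\PX\PX+b\PZ\PZ$, with an explicit finite-sample bound (Theorem~\ref{thm:bell}). For spot checking of $n$ Bell pairs by Bell measurements or global Clifford shadows \cite{huang}, we determine the fidelity threshold to within $2/n$ (Theorem~\ref{thm:large}). None of this contradicts Ref.~\cite{navarro}, whose demonstrations use separable effects and are unaffected.

The attacks run in blocks, each paid for by the entanglement recovered from the previous one. This idea comes from the theory of entangling capacities of gates \cite{bhls,leifer}. The upper bounds follow a Schatten norm of the state of the source from round to round, in the spirit of entropy accumulation \cite{dupuis}. The main difficulty is that the memories are arbitrarily large. We handle general tests by an analytic estimate that is uniform in the memory dimension. For the Bell measurement we use Hanner's inequality for Schatten norms, conjectured by Ball, Carlen and Lieb \cite{bcl} and proved by Hein\"avaara \cite{heinavaara}.

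Section~\ref{sec:model} defines the sources and the threshold. Section~\ref{sec:bounds} contains the general upper and lower bounds, and Section~\ref{sec:tests} applies them to specific tests. Section~\ref{sec:conclusion} lists what remains open.

\section{LOCC source model and certification threshold}\label{sec:model}

Logarithms are in base two, and $h$ is the binary entropy. In each of $N$ rounds, a source emits two $d$-dimensional systems $A$ and $B$. A \emph{test} for a Hermitian observable $W$ on $AB$ is a finite POVM $\{E_k\}$ with a real estimator $X(k)$ such that
\begin{align}
\sum_kX(k)E_k=W .
\end{align}
The label $k$ includes any random setting. After the emission, the experimenter tosses an independent coin $c_t$ with $\Pr(c_t=1)=p\in(0,1]$. We write $q=1-p$.
\begin{enumerate}
\item[(i)] \textit{Test round ($c_t=1$):} The POVM is applied to $AB$. The source learns $c_t$ and the outcome $k_t$.
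\item[(ii)] \textit{Use round ($c_t=0$):} The pair goes to some other task. The source learns $c_t$ and receives nothing from that task.
\end{enumerate}
The case $p=1$ is verification, and $p<1$ is spot checking. The estimate is
\begin{align}
\hat\omega=\frac1{pN}\sum_{t:\,c_t=1}X(k_t).
\end{align}
By Theorems 3 and 4 of Ref.~\cite{navarro}, $\hat\omega$ differs by $o(1)$, in probability, from the average of $\tr(W\rho_t)$ over all rounds if $p=1$, and over the use rounds if $p<1$. (For $p<1$ their normalization differs from ours by a factor that tends to one.)

An \emph{LOCC source} consists of two stations. One emits $A$ and keeps a quantum memory $A'$, while the other emits $B$ and keeps $B'$. The memories have arbitrary finite dimension, which may depend on $N$, and start in a separable state. Before each emission, the stations run a finite LOCC protocol that may depend on the whole history. Entanglement and separability always refer to the cut between the stations.

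Let $\ws$ be the maximum of $\tr(W\sigma)$ over separable states $\sigma$, so that the usual witness is $\ws\id-W$. For a fixed test and fixed $p$, the \emph{threshold} $\omega_*$ is the supremum of all $\omega$ for which there are LOCC sources, one for each $N$, with $\Pr(\hat\omega\ge\omega)\to1$. We call a number $u$ \emph{sound} if for every $\epsilon>0$ there is $c>0$ such that
\begin{align}
\Pr(\hat\omega\ge u+\epsilon)\le e^{-cN}
\end{align}
for all $N$ and all LOCC sources. Every sound $u$ satisfies $u\ge\omega_*\ge\ws$.

We first record two situations in which no correction is needed. The first is the standard one behind Refs.~\cite{dirkse,untrusted}.

\begin{proposition}\label{prop:safe}
The value $\ws$ is sound if every $E_k$ is separable. It is also sound for an arbitrary test in the modified model where the source learns the coins $c_t$ but not the records $k_t$.
\end{proposition}

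\begin{proof}
A separable effect on $AB$, applied to a separable state of $AA'BB'$, leaves $A'B'$ separable. In the first case every conditional state $\rho_t$ is therefore separable. Applying Hoeffding's lemma round by round gives
\begin{align}\label{eq:mgf}
\mathbb E\,e^{\lambda pN\hat\omega}\le e^{N(\lambda p\,\ws+C\lambda^2)},\qquad 0\le\lambda\le1,
\end{align}
where $C$ depends only on the test. Markov's inequality with small $\lambda$ proves soundness.

In the second case, take another test $(\tilde E_j,\tilde X)$ for $W$ with product effects. The operators $T=\sum_ke^{\lambda X(k)}E_k$ and $\tilde T=\sum_je^{\lambda\tilde X(j)}\tilde E_j$ both equal $\id+\lambda W+\mathcal O(\lambda^2)$, and $\tilde T$ is bounded below by a positive constant. Hence $T\le e^{C'\lambda^2}\tilde T$. Since the records are not fed back, all measurements can be postponed to the end. Given the coins, the $m$ tested pairs are then in a state that does not depend on the test, and the conditional mean of $e^{\lambda pN\hat\omega}$ is the expectation of $T^{\otimes m}\le e^{C'\lambda^2N}\tilde T^{\otimes m}$. Averaging over the coins and using the first case gives Eq.~\eqref{eq:mgf} with a larger constant.
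\end{proof}

\section{Soundness bounds and recycling attacks}\label{sec:bounds}

For a pure state $\psi$ of $AA'BB'$, let $S(\psi)$ be its entanglement entropy. Let $E_D$ denote distillable entanglement. We use two known results.

\begin{theorem}[Concentration and dilution \cite{bbps}]\label{thm:bbps}
A pure state has $E_D(\psi)=S(\psi)$. For every $R>S(\psi)$, LOCC converts $\lfloor RL\rfloor$ ebits into $L$ copies of $\psi$, with trace-distance error tending to zero as $L\to\infty$.
\end{theorem}

\begin{theorem}[Hanner--Hein\"avaara \cite{hanner,heinavaara}]\label{thm:hanner}
For $1\le r\le2$ and complex matrices $U,V$ of equal size, the Schatten $r$-norm satisfies
\begin{align}
&\|U+V\|_r^r+\|U-V\|_r^r\nonumber\\
&\quad\ge\big(\|U\|_r+\|V\|_r\big)^r+\big|\|U\|_r-\|V\|_r\big|^r .
\end{align}
\end{theorem}

Hanner proved this inequality in $L_r$. Corollary 1.5 of Ref.~\cite{heinavaara} transfers it to matrices by embedding the real span of $U$ and $V$ isometrically in $L_r$.

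Let $E=\{\ketbra{e_k}\}$ be a rank-one POVM on $AB$. Applied to $\psi$, it gives outcome $k$ with some probability $\pi_k$ and leaves the memories in a pure state $\psi_k$. The net entanglement gained by the source is
\begin{align}
\Delta_E(\psi)=\sum_k\pi_kS(\psi_k)-S(\psi).
\end{align}

\begin{lemma}\label{lem:gain}
Every rank-one POVM satisfies $\Delta_E(\psi)\le S(A|B)_\psi\le\log d$. If $E$ is a tensor product of rank-one POVMs with outcomes $K_A$ and $K_B$, then $\Delta_E(\psi)\le-I(K_A{:}K_B)$.
\end{lemma}

\begin{proof}
Concavity gives $\sum_k\pi_kS(\psi_k)\le S(A')$, and weak monotonicity gives $S(A')-S(AA')\le S(AB)-S(B)$. For the second claim, measure $B$ first. The average entropy of $AA'$ drops by the Holevo quantity of the resulting ensemble, which is at least $I(K_A{:}K_B)$. Measuring $A$ afterwards cannot increase the average entanglement.
\end{proof}

\subsection{Soundness}

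We identify a vector on $AA'BB'$ with its coefficient matrix $M$, with rows indexed by $AA'$ and columns by $BB'$. Contraction with $\bra{e_k}$ gives a matrix $M_k$, with rows $A'$ and columns $B'$. The linear map $M\mapsto(M_k)_k$ preserves Hilbert--Schmidt inner products. Since $M_k$ is a combination of the $d^2$ blocks of $M$ with coefficients $\bar e_k$,
\begin{align}\label{eq:blocks}
\|M_k\|_2\le\|e_k\|\|M\|_2,\quad\|M_k\|_\infty\le d\|e_k\|\|M\|_\infty .
\end{align}
Also, $\sum_k\|e_k\|^2=d^2$.

From now on, $0<s\le1$ and $r=2/(1+s)$. H\"older's inequality and its equality case give
\begin{align}\label{eq:holder}
\|M\|_r=\inf_\tau\|\tau^{-s/2}M\|_2=\inf_\tau\|M\tau^{-s/2}\|_2,
\end{align}
where $\tau$ ranges over full-rank density matrices. The next lemma reduces an entire run to one round.

\begin{lemma}\label{lem:accumulate}
Let a rank-one POVM be applied in every round. Suppose that weights $w_k\ge0$ satisfy
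\begin{align}\label{eq:oneround}
\sum_kw_k\|M_k\|_r^2\le C\|M\|_r^2
\end{align}
for all $M$ and all memory dimensions. Then every LOCC source obeys $\mathbb E\prod_{t=1}^Nw_{k_t}\le C^N$.
\end{lemma}

\begin{proof}
Decompose the initial state into pure product states and each local operation, including discarding, into Kraus operators. The run becomes a finite tree. Each branch carries an unnormalized matrix $M$ and has probability $\|M\|_2^2$.

A step at the first station replaces $M$ by matrices $K_jM$ with $\sum_jK_j^\dagger K_j=\id$. For each $\tau$ we have $\sum_j\|K_jM\tau^{-s/2}\|_2^2=\|M\tau^{-s/2}\|_2^2$, so Eq.~\eqref{eq:holder} gives $\sum_j\|K_jM\|_r^2\le\|M\|_r^2$. The second station is treated symmetrically.

Now sum $\|M\|_r^2$ over the branches, weighting each by the product of the $w_{k_t}$ collected so far. This sum starts at $1$, because the initial matrices have rank one. Local steps do not increase it, and each measurement multiplies it by at most $C$. Finally, $\|M\|_2\le\|M\|_r$.
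\end{proof}

\begin{theorem}[Soundness]\label{thm:sound}
Let $E$ be obtained by splitting the effects of the test into rank-one terms, let $G$ be any finite rank-one POVM on $AB$, and let $\beta>0$. Then
\begin{align}\label{eq:u}
u=\sup_\psi\Big\{\langle W\rangle_\psi+\beta\big[p\Delta_E(\psi)+q\Delta_G(\psi)\big]\Big\}
\end{align}
is sound. The supremum runs over pure states with memories of any finite dimension.
\end{theorem}

\begin{proof}
Imagine that the test rounds are measured with $E$, the use rounds with $G$, and all outcomes are announced. A source that ignores the extra information produces the same distribution of $\hat\omega$ as before. We may thus assume that every round is measured with the rank-one POVM $pE\cup qG$, which we write as $\{\ketbra{e_k}\}$. Its gain is $\Delta=p\Delta_E+q\Delta_G$. Define $g(k)=X(k)/(p\beta)$ on test outcomes and $g(k)=0$ otherwise. Then $\hat\omega/\beta=\frac1N\sum_tg(k_t)$, and
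\begin{align}
\Gamma:=\frac u\beta=\sup_\psi\Big[\sum_k\pi_kg(k)+\Delta(\psi)\Big].
\end{align}
We will verify Eq.~\eqref{eq:oneround} for $w_k=2^{sg(k)}$.

Fix $s,\eta\in(0,\frac12]$ and a matrix $M$ with $\|M\|_r=1$. Its singular value decomposition can be written as $M=M(s)$, where
\begin{align}
M(z)=\sum_i\ell_i^{(1+z)/2}\ketbra{a_i}{b_i},\quad\ell_i>0,\quad\sum_i\ell_i=1 .
\end{align}
The matrix $M(0)$ is a normalized state $\psi$ with Schmidt weights $\ell_i$. Let $\rho$ and $\sigma$ be its marginals on $AA'$ and $A'$. All $M(z)$ have the same range, so we may restrict $A'$ to the support of $\sigma$. Let $\sigma_k$ be the marginal of $\psi_k$ on $A'$, with $\sigma_k=\sigma$ if $\pi_k=0$. Set
\begin{align}
\tau_k&=(1-\eta)\sigma_k+\eta\sigma,\\
v_k(z)&=2^{zg(k)/2}\,\tau_k^{-z/2}M(z)_k,\\
f(z)&=\sum_k\tr\big[v_k(\bar z)^\dagger v_k(z)\big].
\end{align}
The function $f$ is a finite combination of exponentials with real rates, so it is entire and bounded on vertical strips. By Eq.~\eqref{eq:holder},
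\begin{align}\label{eq:fs}
\sum_k2^{sg(k)}\|M_k\|_r^2\le f(s).
\end{align}

Because $M\mapsto(M_k)_k$ preserves inner products, $f(0)=1$ and
\begin{align}
\frac{f'(0)}{\ln2}=\sum_k\pi_k\big[g(k)-\tr(\sigma_k\log\tau_k)\big]-S(\psi).
\end{align}
From $\tau_k\ge(1-\eta)\sigma_k$ we get $-\tr(\sigma_k\log\tau_k)\le S(\psi_k)-\log(1-\eta)$. Therefore $f'(0)\le\Gamma\ln2+2\eta$.

It remains to bound the higher derivatives independently of the memories. On the line $\operatorname{Re}z=1$, we have $M(z)=\rho^{1/2}M(z-1)$ with $\|M(z-1)\|_2=1$. Moreover, $\rho\le d\,\id\otimes\sigma\le(d/\eta)\,\id\otimes\tau_k$. Operators on $A'$ commute with the contraction, so Eq.~\eqref{eq:blocks} gives
\begin{align}
\|\tau_k^{-z/2}M(z)_k\|_2^2\le\|e_k\|^2\,d/\eta .
\end{align}
On the line $\operatorname{Re}z=-1$, we have $\|M(z)\|_\infty=1$ and $\|\tau_k^{-z/2}\|_2=1$, so the same quantity is at most $d^2\|e_k\|^2$. By the Cauchy--Schwarz inequality,
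\begin{align}
|f(z)|\le D:=2^{\max_k|g(k)|}\,d^4/\eta
\end{align}
on both lines. The three-lines theorem extends this bound to the strip between them, which contains the unit disc. All Taylor coefficients of $f$ at $0$ are thus at most $D$ in modulus, and
\begin{align}
f(s)\le1+sf'(0)+2Ds^2\le2^{s\Gamma}e^{2s\eta+2Ds^2}.
\end{align}

Equation~\eqref{eq:fs}, Lemma~\ref{lem:accumulate} and Markov's inequality now give
\begin{align}
\Pr(\hat\omega\ge u+\beta\epsilon)\le e^{-Ns(\epsilon\ln2-2\eta-2Ds)} .
\end{align}
For $0<\epsilon\le1$, choose $\eta=\epsilon/8$ and $s=\epsilon/(8D)$. The factor in parentheses is then $\epsilon(\ln2-\frac12)>0$.
\end{proof}

\subsection{Recycling}

Let $\psi_0=\Phi_{AA'}\otimes\Phi_{BB'}$, where $\Phi$ is the standard maximally entangled state of dimension $d\times d$. The stations can prepare $\psi_0$ locally. When it is tested, outcome $k$ has probability $\tr E_k/d^2$ and leaves the memories in the complex conjugate of $E_k/\tr E_k$. The distillable entanglement collected per test is therefore
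\begin{align}
\gamma=\sum_k\frac{\tr E_k}{d^2}\,E_D\!\left(\frac{E_k}{\tr E_k}\right).
\end{align}
We call an effect \emph{distillable} if its term in this sum is positive.

\begin{lemma}\label{lem:recycle}
Suppose that $\gamma>0$. Take finitely many pure states $\psi_i$ with probabilities $\lambda_i$. Let the test on $\psi_i$ give outcome $k$ with probability $\pi_{ik}$ and leave the memories in the state $\xi_{ik}$. If
\begin{align}\label{eq:balance}
p\sum_{i,k}\lambda_i\pi_{ik}E_D(\xi_{ik})>\sum_i\lambda_iS(\psi_i),
\end{align}
then $\omega_*\ge\omega:=\sum_i\lambda_i\langle W\rangle_{\psi_i}$.
\end{lemma}

\begin{proof}
Choose $R$ strictly between the two sides of Eq.~\eqref{eq:balance}, put $J_0=2R/(p\gamma)$, and fix an integer $J$. Let $L$ be the largest integer with $\lceil J_0L\rceil+JL\le N$. The source proceeds as follows.
\begin{enumerate}
\item \textit{Start-up}. Emit the $AB$ parts of $\lceil J_0L\rceil$ copies of $\psi_0$, and distill $\lfloor RL\rfloor$ ebits from the memories of the tested copies.
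\item \textit{Emission}. Dilute these ebits into $\lfloor\lambda_iL\rfloor$ copies of each $\psi_i$, and emit their $AB$ parts one at a time.
\item \textit{Recovery}. Sort the memories of the tested copies by $(i,k)$, and distill $\lfloor RL\rfloor$ ebits from them.
\end{enumerate}
Steps 2 and 3 are performed $J$ times. The $\mathcal O(1)$ remaining rounds are filled with product states.

By Theorem~\ref{thm:bbps}, the law of large numbers and the choice of $R$, each step has trace-distance error $o(1)$ as $N\to\infty$ when its input is exact. The number of steps is fixed. The record is therefore within total variation distance $o(1)$ of one generated by exact, independent copies. It follows that $\hat\omega$ converges in probability to $(J\omega+J_0\tr W/d^2)/(J+J_0)$. Since $J$ is arbitrary, $\omega_*\ge\omega$.
\end{proof}

For verification with a rank-one test, the two bounds meet.

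\begin{theorem}[Exact verification threshold]\label{thm:exact}
Let $p=1$, and let the test have rank-one effects, at least one of them entangled. Then
\begin{align}\label{eq:exact}
\omega_*=\inf_{\beta>0}\sup_\psi\big[\langle W\rangle_\psi+\beta\Delta_E(\psi)\big],
\end{align}
and $\omega_*$ is sound.
\end{theorem}

\begin{proof}
An infimum of sound numbers is sound. By Theorem~\ref{thm:sound}, the right-hand side is thus sound and at least $\omega_*$.

For the reverse inequality, let $\mathcal C\subset\mathbb R^2$ be the convex hull of the points $(\Delta_E(\psi),\langle W\rangle_\psi)$. The post-measurement states are pure, so Eq.~\eqref{eq:balance} reads $\sum_i\lambda_i\Delta_E(\psi_i)>0$. By Lemma~\ref{lem:recycle}, $\mathcal C$ misses the open quadrant $\{\Delta>0,\ \omega>\omega_*\}$. A separating line gives $a,b\ge0$, not both zero, with $a\Delta+b\omega\le b\omega_*$ on $\mathcal C$. Since $\Delta_E(\psi_0)=\gamma>0$, we have $b>0$. If $a>0$, take $\beta=a/b$. If $a=0$, let $\beta\to0$ and use $\Delta_E\le\log d$.
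\end{proof}

\section{Thresholds for specific tests}\label{sec:tests}

The supremum in Eq.~\eqref{eq:exact} involves memories of unbounded dimension, so evaluating it takes further work. We first determine when the threshold exceeds $\ws$, and then treat the Bell measurement and global Clifford shadows.

\subsection{Tests with a distillable effect}

Emitting $\psi_0$ generally lowers the estimate, so one might expect weakly entangling or rare tests to be harmless. They are not. A perturbation of size $\theta$ of a product state can raise $\langle W\rangle$ by order $\theta$ while costing only $\mathcal O(\theta^2\log(1/\theta))$ ebits.

\begin{theorem}[Failure of the separable bound]\label{thm:dichotomy}
Suppose that some product state $v$ with $\langle W\rangle_v=\ws$ is not an eigenvector of $W$, and that the test has a distillable effect. Then there are $c,C>0$, depending only on $W$ and the test, such that for all $p\in(0,1]$,
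\begin{align}\label{eq:gap}
\frac{c\,p}{\log(2/p)}\le\omega_*-\ws\le C\sqrt p .
\end{align}
In particular, for such $W$, a rank-one test or a two-qubit test has $\omega_*=\ws$ if and only if all its effects are separable.
\end{theorem}

The condition on $W$ holds for the projector onto any entangled pure state, with $v$ a leading term of its Schmidt decomposition. It also holds for $\PX\PX+\PZ\PZ$, with $v=\ket{00}$.

\begin{proof}
Put $\tilde W=W-\ws\id$, $w=\|\tilde W\|_\infty$ and $b=\|\tilde Wv\|>0$. The unit vector $v'=\tilde Wv/b$ is orthogonal to $v$. Let $v_\theta=\sqrt{1-\theta^2}\,v+\theta v'$, with trivial memories. Its largest Schmidt weight is at least $1-\theta^2$. Hence, for all sufficiently small $\theta>0$,
\begin{align}
\langle\tilde W\rangle_{v_\theta}&\ge2b\theta\sqrt{1-\theta^2}-w\theta^2\ge b\theta,\\
S(v_\theta)&\le h(\theta^2)+\theta^2\log d\le C_1\theta^2\log(1/\theta).
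\end{align}
Give $\psi_0$ the weight $\lambda=2C_1\theta^2\log(1/\theta)/(p\gamma)$ and $v_\theta$ the weight $1-\lambda$. For $\theta=\kappa p/\log(2/p)$ with $\kappa<1$,
\begin{align}
\frac\lambda\theta\le\frac{2C_1}{\gamma}\,\kappa\,\big[2+\log(1/\kappa)\big].
\end{align}
We can therefore fix a small $\kappa$, independent of $p$, such that $\lambda\le\frac12$ and $\lambda w\le b\theta/4$. Equation~\eqref{eq:balance} holds, so Lemma~\ref{lem:recycle} gives $\omega_*-\ws\ge(1-\lambda)b\theta-\lambda w\ge b\theta/4$.

For the upper bound, let $G$ be a product of informationally complete rank-one POVMs, and let $I$ be the mutual information of its outcomes. The observable $W$ is a linear combination of the effects of $G$. Comparing the state of $AB$ with the product of its marginals, Pinsker's inequality gives $\langle W\rangle_\psi\le\ws+C_2\sqrt I$. For $p\le\frac12$, Theorem~\ref{thm:sound} with $\beta=p^{-1/2}$ and Lemma~\ref{lem:gain} yield
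\begin{align}
\omega_*-\ws&\le\sqrt p\log d+\sup_{I\ge0}\Big(C_2\sqrt I-\frac{I}{2\sqrt p}\Big)\nonumber\\
&=\sqrt p\,\big(\log d+C_2^2/2\big).
\end{align}
For $p>\frac12$ it suffices that $\omega_*\le\|W\|_\infty$.

The last claim follows from Proposition~\ref{prop:safe}, because entangled pure states and entangled two-qubit states are distillable \cite{bbps,horodecki}.
\end{proof}

\subsection{Verification with the Bell measurement}

Let $d=2$. For $k\in\{0,1\}^2$, put $P_k=\PZ^{k_1}\PX^{k_2}$. The Bell state $\Phi_k=(P_k\otimes\id)\Phi$ has coefficient matrix $P_k/\sqrt2$. Its eigenvalues for $\PX\PX$ and $\PZ\PZ$ are $x_k=(-1)^{k_1}$ and $z_k=(-1)^{k_2}$. For separable states, the means $(x,z)$ of these two observables fill the square $|x|+|z|\le1$. The region that replaces this square involves Wootters' function \cite{wootters},
\begin{align}
\cE(x)=h\!\left(\frac{1+\sqrt{1-x^2}}2\right),
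\end{align}
which is even and convex on $[-1,1]$.

\begin{theorem}[Bell measurement]\label{thm:bell}
Let $p=1$, let the test be the Bell measurement, and let $W=a\PX\PX+b\PZ\PZ\neq0$. Then
\begin{align}\label{eq:bell}
\omega_*=\max\{ax+bz:\ \cE(x)+\cE(z)\le1\}.
\end{align}
For every LOCC source, every $N$ and every $\epsilon>0$,
\begin{align}\label{eq:belltail}
\Pr(\hat\omega\ge\omega_*+\epsilon)\le\exp\!\left[-\frac{N\epsilon^2}{2(a^2+b^2)}\right].
\end{align}
\end{theorem}

For $a=b=1$, symmetry and convexity give
\begin{align}
\omega_*=4\sqrt{Q(1-Q)}\approx1.2517,\qquad h(Q)=\tfrac12 .
\end{align}
An estimate above $\omega_*+2\sqrt{\ln(1/\delta)/N}$ thus rules out every LOCC source at significance level $\delta$, and no smaller constant can replace $\omega_*$.

\begin{proof}
Denote the right-hand side of Eq.~\eqref{eq:bell} by $u$. For the attack, take a distribution $\pi$ on $\{0,1\}^2$ and the state
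\begin{align}\label{eq:cerf}
\psi=\sum_k\sqrt{\pi_k}\,\Phi_k^{AB}\otimes\Phi_k^{A'B'},
\end{align}
which is known from Cerf's Pauli cloners \cite{cerf}. The test gives $k$ with probability $\pi_k$ and always leaves one ebit in the memories. The coefficient matrix of $\psi$ is $\frac12\sum_k\sqrt{\pi_k}(\PZ\otimes\PZ)^{k_1}(\PX\otimes\PX)^{k_2}$. Its terms commute, so the Schmidt weights are
\begin{align}\label{eq:schmidt}
\ell_y=\frac14\Big(\sum_k(-1)^{k\cdot y}\sqrt{\pi_k}\Big)^2,\qquad y\in\{0,1\}^2 .
\end{align}
For $\pi_k=(1+xx_k)(1+zz_k)/4$ they factorize, and $S(\psi)=\cE(x)+\cE(z)$. Whenever this is less than $1$, Lemma~\ref{lem:recycle} gives $\omega_*\ge ax+bz$. By continuity, $\omega_*\ge u$.

It remains to prove Eq.~\eqref{eq:belltail} with $u$ in place of $\omega_*$. Let $\cE^*(\mu)=\max_{|x|\le1}[\mu x-\cE(x)]$. We claim that if $\|U+V\|_r=\|U-V\|_r$, then for every real $\mu$,
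\begin{align}
2^{s\mu}\|U\|_r^2+2^{-s\mu}\|V\|_r^2&\le C_\mu\|U+V\|_r^2,\label{eq:twopoint}\\
C_\mu&=2^{s[1+\cE^*(\mu)]}e^{(s\mu\ln2)^2/2}.\nonumber
\end{align}
To see this, normalize so that $\|U\|_r^2=(1+x)/2$ and $\|V\|_r^2=(1-x)/2$. Then $(\|U\|_r\pm\|V\|_r)^2=2\ell_\pm$, with $\ell_\pm=(1\pm\sqrt{1-x^2})/2$. Theorem~\ref{thm:hanner} gives
\begin{align}
\|U+V\|_r^2\ge2^{-s}\big(\ell_+^{r/2}+\ell_-^{r/2}\big)^{2/r}\ge2^{s[\cE(x)-1]} .
\end{align}
The last step holds because the R\'enyi entropy of order $r/2<1$ is at least the Shannon entropy. By Hoeffding's lemma, the left-hand side of Eq.~\eqref{eq:twopoint} is at most $2^{s\mu x}e^{(s\mu\ln2)^2/2}$. Dividing the two estimates proves the claim.

We apply the claim to one bit of $k$ at a time, as is done in matrix-valued hypercontractivity \cite{brw}. Any $M$ decomposes as $M=\sum_kT_k$, where
\begin{align}
T_k=\frac{P_k\otimes M_k}{\sqrt2},\qquad\|T_k\|_r^2=2^s\|M_k\|_r^2 .
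\end{align}
Multiplication on both sides by $\PX\otimes\id$ preserves Schatten norms and sends $T_k$ to $x_kT_k$. Hence Eq.~\eqref{eq:twopoint} applies to $U=T_{00}+T_{01}$ and $V=T_{10}+T_{11}$. Using $\PZ\otimes\id$ instead, it also applies to each pair $(T_{j0},T_{j1})$, with a parameter $\nu$. Together these give
\begin{align}\label{eq:fourpoint}
\sum_k2^{s(\mu x_k+\nu z_k)}\|M_k\|_r^2\le2^{-s}C_\mu C_\nu\|M\|_r^2 .
\end{align}

We may assume $u+\epsilon\le|a|+|b|$, since otherwise the event in Eq.~\eqref{eq:belltail} is empty. The program in Eq.~\eqref{eq:bell} is convex and strictly feasible at the origin. It therefore has a multiplier $\beta\ge0$ with
\begin{align}
u=\max_{|x|,|z|\le1}\big\{ax+bz+\beta[1-\cE(x)-\cE(z)]\big\}.
\end{align}
Here $\beta>0$ because $u<|a|+|b|$, and evaluating at the origin shows $\beta\le u$. Take $\mu=a/\beta$ and $\nu=b/\beta$, so that $1+\cE^*(\mu)+\cE^*(\nu)=u/\beta$. With $\zeta=s\ln2/\beta$, Lemma~\ref{lem:accumulate} and Eq.~\eqref{eq:fourpoint} yield
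\begin{align}
\mathbb E\,e^{\zeta N\hat\omega}\le e^{N[\zeta u+\zeta^2(a^2+b^2)/2]} .
\end{align}
Markov's inequality with $\zeta=\epsilon/(a^2+b^2)$ proves Eq.~\eqref{eq:belltail}. This choice has $s\le1$, as required, because $\beta\epsilon\le u\epsilon\le(|a|+|b|)^2/4\le(a^2+b^2)\ln2$.
\end{proof}

This attack emits the same Bell-diagonal state in every round after start-up, up to vanishing error and $\mathcal O(1)$ filler rounds. That part of the record is asymptotically indistinguishable from the record of an honest i.i.d.\ source, and the start-up can be an arbitrarily small fraction of the run.

For the fidelity, the same tools give a narrow interval but not the exact value.

\begin{corollary}\label{cor:fidelity}
For verification of $W=\ketbra{\Phi}$ with the two-qubit Bell measurement, $0.683\le\omega_*\le0.720$, and $0.720$ is sound.
\end{corollary}

\begin{proof}
In Eq.~\eqref{eq:cerf}, take $\pi_{00}=0.683$ and the other three weights equal. By Eq.~\eqref{eq:schmidt}, one Schmidt weight is $0.8114\ldots$ and the other three are equal, so $S(\psi)=0.997\ldots<1$. Lemma~\ref{lem:recycle} gives the lower bound. For the upper bound, write $W=\frac14\id+\frac18(W_1+W_2+W_3)$, where the $W_j$ are $\PX\PX+\PZ\PZ$, $\PX\PX-\PY\PY$ and $\PZ\PZ-\PY\PY$. These are related by local Clifford unitaries that permute the Bell basis, so Eq.~\eqref{eq:belltail} holds for each. By a union bound, $\frac14+\frac38\cdot1.252<0.720$ is sound.
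\end{proof}

\subsection{Spot checking in high dimension}

Now let $A$ and $B$ consist of $n$ qubits each, and let $W=\ketbra{\Phi}$ be the projector onto $n$ Bell pairs. Here $\ws=2^{-n}$. The global Clifford test measures all $2n$ qubits in a uniformly random Clifford basis, and is the standard shadow measurement for fidelities \cite{huang}.

\begin{theorem}[Spot checking]\label{thm:large}
Let $p\in(0,1]$. For every test of $W$, the value $(p+2/n)/(1+p)$ is sound. For the global Clifford test, and for the Bell measurement on each of the $n$ qubit pairs,
\begin{align}
\frac p{1+p}-\frac pn\le\omega_*\le\frac{p+2/n}{1+p}.
\end{align}
\end{theorem}

\begin{proof}
Mix $\psi_0$ with the state $\Phi_{AB}$, which costs $n$ ebits. Equation~\eqref{eq:balance} holds if the weight of $\Phi_{AB}$ is less than $p\gamma/(n+p\gamma)$, so $\omega_*$ is at least this number. The Bell measurement has $\gamma=n$. Since the Clifford group is a 2-design \cite{dankert}, the marginal on $A$ of a random stabilizer state has mean purity $2d/(d^2+1)$. Jensen's inequality then gives $\gamma>n-1$ for the Clifford test. The function $y\mapsto py/(1+py)$ has slope at most $p$, and the lower bound follows with $y=\gamma/n$.

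For soundness, put $F=\langle W\rangle_\psi$. Twirling $AB$ by $U\otimes\bar U$ cannot decrease $S(A|B)$, by concavity. It produces the isotropic state of fidelity $F$, so Lemma~\ref{lem:gain} gives
\begin{align}
\Delta_E(\psi)&\le h(F)+(1-F)\log(d^2-1)-n\nonumber\\
&\le1+(1-2F)n .
\end{align}
Let $G$ measure $B$ in a uniformly random $n$-qubit Clifford basis and $A$ in the conjugate basis. For each basis, the projector onto equal outcomes dominates $\ketbra{\Phi}$. Fano's inequality thus gives $H(K_B|K_A)\le1+(1-F)n$. By the 2-design property, the mean collision probability of $K_B$ is at most $2/(d+1)$, so $H(K_B)\ge n-1$ on average over the basis. Applying Lemma~\ref{lem:gain} to each basis and averaging gives $\Delta_G(\psi)\le2-Fn$. Consequently,
\begin{align}
p\Delta_E(\psi)+q\Delta_G(\psi)\le2+n\,[p-(1+p)F].
\end{align}
With $\beta=1/[n(1+p)]$, the dependence on $F$ cancels in Eq.~\eqref{eq:u}, and $u\le(p+2/n)/(1+p)$.
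\end{proof}

For large $n$, a source with no quantum link can therefore deliver use rounds of average fidelity close to $p/(1+p)$. Under full verification with either test, it reaches a fidelity close to $1/2$.

\section{Conclusions}\label{sec:conclusion}

When a source may depend on past outcomes, certifying entangled states and certifying an entangling device are different tasks. A joint test supplies entanglement, and a source with local memories can return it to the tester. We have found the exact threshold for verification with entangled rank-one tests, evaluated it for two-setting witnesses under the Bell measurement, and located it to within $2/n$ for spot checking of $n$ Bell pairs with global Clifford shadows.

An experimenter who wants a statement about the device has three options. The test can use separable effects, its records can be kept from the source until the run ends, or the separable bound can be replaced by one of the sound values derived here. The last option requires no secrecy about the past and no bound on the memories. All of our bounds assume that the task consuming the use rounds returns nothing to the source.

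Several questions remain open. We do not know whether the state in Eq.~\eqref{eq:cerf} is also optimal for the fidelity, which would close the interval in Corollary~\ref{cor:fidelity}. We have no exact formula for $p<1$, where use rounds leave the memories mixed, and the two sides of Eq.~\eqref{eq:gap} do not match. Theorem~\ref{thm:dichotomy} does not decide tests whose entangled effects are all undistillable. Finally, the optimal attacks use large noiseless memories, whereas the $5/8$ attack needs one qubit per station. The threshold as a function of memory size would be the relevant quantity for present hardware.

\begin{thebibliography}{99}
\bibitem{guhne} O. G\"uhne and G. T\'oth, Entanglement detection, Phys. Rep. \textbf{474}, 1 (2009).
\bibitem{navarro} M. Navarro and L. Zambrano, Certifying quantum states without independence assumptions, arXiv:2606.31913 (2026).
\bibitem{zukowski} M. \.Zukowski, A. Zeilinger, M. A. Horne, and A. K. Ekert, ``Event-ready-detectors'' Bell experiment via entanglement swapping, Phys. Rev. Lett. \textbf{71}, 4287 (1993).
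\bibitem{barrett} J. Barrett, D. Collins, L. Hardy, A. Kent, and S. Popescu, Quantum nonlocality, Bell inequalities, and the memory loophole, Phys. Rev. A \textbf{66}, 042111 (2002).
\bibitem{weilenmann} M. Weilenmann, C. Budroni, and M. Navascu\'es, Memory attacks in network nonlocality and self-testing, Quantum \textbf{9} (2025).
\bibitem{dirkse} B. Dirkse, M. Pompili, R. Hanson, M. Walter, and S. Wehner, Witnessing entanglement in experiments with correlated noise, Quantum Sci. Technol. \textbf{5}, 035007 (2020).
\bibitem{untrusted} Classical shadows from untrusted devices, arXiv:2612.45182, Theorem 6.
\bibitem{piani} M. Piani, Relative entropy of entanglement and restricted measurements, Phys. Rev. Lett. \textbf{103}, 160504 (2009).
\bibitem{bhlp} F. G. S. L. Brand\~ao, A. W. Harrow, J. R. Lee, and Y. Peres, Adversarial hypothesis testing and a quantum Stein's lemma for restricted measurements, IEEE Trans. Inf. Theory \textbf{66}, 5037 (2020).
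\bibitem{zambrano} L. Zambrano, Classical shadows for non-iid quantum sources, arXiv:2603.05137 (2026).
\bibitem{bandyopadhyay} S. Bandyopadhyay, G. Brassard, S. Kimmel, and W. K. Wootters, Entanglement cost of nonlocal measurements, Phys. Rev. A \textbf{80}, 012313 (2009).
\bibitem{huang} H.-Y. Huang, R. Kueng, and J. Preskill, Predicting many properties of a quantum system from very few measurements, Nat. Phys. \textbf{16}, 1050 (2020).
\bibitem{bhls} C. H. Bennett, A. W. Harrow, D. W. Leung, and J. A. Smolin, On the capacities of bipartite Hamiltonians and unitary gates, IEEE Trans. Inf. Theory \textbf{49}, 1895 (2003).
\bibitem{leifer} M. S. Leifer, L. Henderson, and N. Linden, Optimal entanglement generation from quantum operations, Phys. Rev. A \textbf{67}, 012306 (2003).
\bibitem{dupuis} F. Dupuis, O. Fawzi, and R. Renner, Entropy accumulation, Commun. Math. Phys. \textbf{379}, 867 (2020).
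\bibitem{bcl} K. Ball, E. A. Carlen, and E. H. Lieb, Sharp uniform convexity and smoothness inequalities for trace norms, Invent. Math. \textbf{115}, 463 (1994).
\bibitem{heinavaara} O. Hein\"avaara, Tracial joint spectral measures, arXiv:2310.03227 (2023).
\bibitem{bbps} C. H. Bennett, H. J. Bernstein, S. Popescu, and B. Schumacher, Concentrating partial entanglement by local operations, Phys. Rev. A \textbf{53}, 2046 (1996).
\bibitem{hanner} O. Hanner, On the uniform convexity of $L^p$ and $l^p$, Ark. Mat. \textbf{3}, 239 (1956).
\bibitem{horodecki} M. Horodecki, P. Horodecki, and R. Horodecki, Inseparable two spin-$1/2$ density matrices can be distilled to a singlet form, Phys. Rev. Lett. \textbf{78}, 574 (1997).
\bibitem{wootters} W. K. Wootters, Entanglement of formation of an arbitrary state of two qubits, Phys. Rev. Lett. \textbf{80}, 2245 (1998).
\bibitem{cerf} N. J. Cerf, Pauli cloning of a quantum bit, Phys. Rev. Lett. \textbf{84}, 4497 (2000).
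\bibitem{brw} A. Ben-Aroya, O. Regev, and R. de Wolf, A hypercontractive inequality for matrix-valued functions with applications to quantum computing and LDCs, in \emph{Proc. 49th IEEE FOCS} (2008), p. 477.
\bibitem{dankert} C. Dankert, R. Cleve, J. Emerson, and E. Livine, Exact and approximate unitary 2-designs and their application to fidelity estimation, Phys. Rev. A \textbf{80}, 012304 (2009).
\end{thebibliography}

\end{document}
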